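\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\slk}{\operatorname{sl}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\stmt}[1]{\medskip\noindent\textbf{#1}.}

\title{How Fleet Size Governs the Approximability of Routing with Time Windows and Variable Supply}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the number of vehicles affects the approximability of the Maximum-Profit Routing Problem with Variable Supply (MPRP-VS).
There are $m$ capacitated vehicles in the Euclidean plane, and the time windows have integer endpoints in $[0,T]$.
Let $\Delta=T/\sqrt m$ and $\varphi(x)=\sqrt{\log x/\log\log x}$.
We give a randomized $O(\varphi(\Delta))$-approximation for the collected quantity, in time polynomial in the input size and $T$.
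The ratio does not depend on the number of sites, and it is constant when $m=\Omega(T^2)$.
In any symmetric metric, $\Delta$ can be replaced by the $m$-center radius of the sites.
The same ratio holds for the profit if the optimal profit is at least a large constant times $\varphi(\Delta)mT$.
Assuming that, for some $\delta>0$, 3SAT on formulas of length $M$ has no randomized $2^{O(M^\delta)}$-time algorithm, both the ratio and this profit threshold are optimal up to constant factors, for fleets ranging from one vehicle to $2^{(\log\Delta)^{O(1)}}$ vehicles.
\end{abstract}

\section{Introduction}
\label{s:intro}

An instance of the Maximum-Profit Routing Problem with Variable Supply (MPRP-VS) has a depot $o$, $n$ sites in the plane, and $m$ vehicles of capacity $Q$.
Site $i$ has an integer production rate $\rho_i>0$ and a time window $[e_i,l_i]$ with integer endpoints in $[0,T]$.
A vehicle that serves it at time $t\in[e_i,l_i]$ instantly loads the quantity $q_i(t)=\rho_i(t-e_i)$.
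Each site is served at most once, and several sites may share a location.
The vehicles are at the depot at time $0$, move at unit speed, may wait, and return to the depot after their last stop, with no deadline for the return.
The \textit{reward} of a solution is the total quantity loaded. Its \textit{profit} is the reward minus the total distance travelled.
We write $R^*$ for the largest reward and $P^*$ for the largest profit.

Armaselu \cite{Armaselu} introduced MPRP-VS as a model for waste pick-up and public transportation, extending the fixed-supply problem MPRP \cite{AD}.
He stated the ratio $5.5\log T\,(1+\epsilon)(1+\frac{1}{1+\sqrt m})^2$, treating $T$ as a constant, and asked for lower bounds.
This expression suggests that a long horizon makes the problem harder and that a large fleet makes it easier, although the fleet changes it only by a bounded factor.
We ask how the best possible ratio depends on $T$ and $m$ when both are part of the input.
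It turns out that a large fleet removes the dependence on the horizon altogether, and that the two parameters act through the quotient $T/\sqrt m$.

\subsection{Related work}
\label{ss:related}

With one uncapacitated vehicle and fixed supplies, reward maximization is Orienteering with Time Windows.
Bansal et al.\ \cite{Bansal} gave an $O(\log^2n)$-approximation, and an $O(\log T)$-approximation for integer data.
Chekuri and Korula \cite{CK} replaced $T$ by the length of the longest window.
Chekuri and P\'al \cite{CP} obtained $O(\log n)$ in quasi-polynomial time by recursive greedy, and Belgi and Nutov \cite{BN} achieve this ratio in polynomial time even for submodular rewards.

Zhao and Xiao \cite{ZX} recently gave an $O(\sqrt{\log n/\log\log n})$-approximation.
They also proved a matching lower bound for one vehicle on ultrametrics, assuming $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$.
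Earlier, Garg et al.\ \cite{GKK} proved super-constant hardness on trees with several windows per site.

For several vehicles, the usual method is to run a one-vehicle algorithm repeatedly on the unserved sites.
This turns a ratio $\alpha$ into $\alpha+1$ \cite{ChK}.
With the results above, it gives $O(\min\{\log T,\sqrt{\log n/\log\log n}\})$, whatever the size of the fleet.

\subsection{Challenges}
\label{ss:challenges}

First, a method that plans one vehicle at a time must pay the one-vehicle ratio.
One can instead plan the fleet as a flow in space and time.
But a route sampled from such a flow may return to the same sites again and again, although each site is served at most once in expectation.

Second, a vehicle that moves at almost full speed has no time for detours.
We cannot ask it to report to a nearby grid point at regular intervals.

Third, even a short piece of a route may serve arbitrarily many sites.
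A ratio that grows with the number of sites served, as in \cite{ZX}, therefore does not improve when we cut routes into pieces.

\subsection{Our contributions}
\label{ss:contributions}

Logarithms are binary. Put $\Delta=T/\sqrt m$.
Let $\varphi(x)=\sqrt{\log x/\log\log x}$ for $x\ge16$, and $\varphi(x)=\varphi(16)$ for smaller $x$.
Let $r_m$ be the least radius for which $m$ balls cover all sites within distance $T$ of the depot.

Our main result, Theorem 10, is a randomized $O(\varphi(r_m))$-approximation for the reward in any symmetric metric.
It runs in time polynomial in the input size and $T$.
In the plane its ratio is
\[
O(\varphi(T/\sqrt m)).
\]
For one vehicle this improves $O(\log T)$ to $O(\varphi(T))$, and for $m=\Omega(T^2)$ it is constant.
The same ratio holds for the profit if $P^*$ is at least a large constant times $\varphi(\Delta)mT$.

The main new idea is to add one idle vehicle at each of $m$ centers to the fractional flow before sampling routes from it.
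The idle vehicles collect nothing. They guarantee that at least one unit of flow passes through every node, and this bounds the correlation between the steps of a sampled route.

Theorem 14 shows that the planar ratio and the profit threshold are both optimal up to constant factors.
It assumes that 3SAT has no randomized subexponential-time algorithm, in the sense of the abstract, and covers fleets of size up to $2^{(\log\Delta)^{O(1)}}$.
A constant factor below the threshold, it is hard to find any solution with positive profit.

Two supporting parts follow plans due to Zhao and Xiao \cite{ZX}.
Our one-vehicle algorithm uses their ideas of cuts with short descriptions and of trials that either build a route or lower an estimate.
We obtain a ratio in terms of the spare time of the vehicle, with no dependence on the number of sites.
Our lower bound, like theirs, maps nested time blocks to nested regions and uses coloring errors to force repeated visits.
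We prove both parts in full.

Section \ref{s:prelim} removes the capacity and the variable supply, and shows how to cut a route.
Section \ref{s:one} treats one vehicle and Section \ref{s:general} treats the fleet.
Section \ref{s:lower} proves the lower bound, and Section \ref{s:conclusion} lists open questions.

\section{Preliminaries}
\label{s:prelim}

The algorithms take a symmetric metric $d$ with rational values.
In the plane we round distances up to any prescribed binary precision, which preserves the triangle inequality.
The lower bound holds for both exact and rounded distances.

In the \textit{job problem} there are $m$ vehicles of unlimited capacity and $N$ jobs.
Job $v$ has a location, a fixed prize $w_v>0$, and a window of positive length with integer endpoints.
The goal is to maximize the total prize of the jobs served, each counted once.
We write $w(A)$ for the prize of a set $A$ of jobs.

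\stmt{Lemma 1}
An $\alpha$-approximation for the job problem gives an $O(\alpha)$-approximation for the reward in MPRP-VS.
The reduction creates $O(n\log(2T))$ jobs, all located at sites, and doubles all times and distances.

\stmt{Proof}
Discard the sites that have $e_i=l_i$ or cannot be served even by a dedicated vehicle.
Call a remaining site \textit{big} if $q_i(l_i)>Q$.
A dedicated vehicle can wait at a big site and load exactly $Q$.
Doing this at as many big sites as possible collects at least as much as any solution collects from big sites.
So, at the cost of a factor $2$, we may assume that no site is big.
Let $R^\infty$ be the optimal reward without the capacity constraint. Then $R^*\le\min\{R^\infty,mQ\}$.

For each site $i$ and each integer $j\ge0$ with $e_i+2^{j-1}<l_i$, create a job with prize $\rho_i2^{j-1}$ and window $[e_i+2^{j-1},\min\{e_i+2^j,l_i\}]$.
Doubling makes these endpoints integers.
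A visit at time at least $e_i+1/2$ serves a job worth at least half its reward.
An earlier visit, once delayed by $1/2$, serves the job with $j=0$, which is worth at least its reward.
Taking the better of an optimal solution and its delayed copy shows that the job optimum is at least $R^\infty/3$.

Conversely, given a job solution, keep only the most valuable served job of each site.
This gives an uncapacitated solution whose reward $Z$ is at least half the prize.
Cut each route greedily into pieces of load at most $Q$.
Two consecutive pieces have total load more than $Q$, so there are at most $m+2Z/Q$ pieces.
Any piece can be served at the same times by a vehicle of its own.
The best $m$ pieces have reward at least $mZ/(m+2Z/Q)\ge\min\{Z,mQ\}/3$. \qed

\medskip
An \textit{event} $x=(a_x,t_x)$ is a point together with a time. The \textit{slack} of two events is
\[
\slk(x,y)=t_y-t_x-d(a_x,a_y).
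\]
This is the excess of Blum et al.\ \cite{Blum}, with waiting included.
Write $x\preceq y$ if $\slk(x,y)\ge0$. By the triangle inequality,
\begin{equation}
\label{e:super}
\slk(x,z)\ge\slk(x,y)+\slk(y,z).
\end{equation}
A \textit{leg} from $x$ to $y$ is a set of jobs that one vehicle can serve while going from $x$ to $y$. Its slack is $\slk(x,y)$.
A \textit{chain} from $x$ to $y$ is a sequence of disjoint legs, the $i$-th from $x_i$ to $y_i$, with $x\preceq x_1\preceq y_1\preceq x_2\preceq\dots\preceq y$.
Relative to $x$ and $y$, the \textit{earliest event} at a point $a$ is $(a,t_x+d(a_x,a))$, and the \textit{latest event} is $(a,t_y-d(a,a_y))$.

\stmt{Lemma 2}
Let $r\ge1$, and let every job be within distance $r$ of a set $C$ of points.
For every leg $A$ from $x$ to $y$ there is a chain from $x$ to $y$ of prize at least $w(A)/7$, with at most $1+\slk(x,y)/r$ legs, each of slack at most $7r$.
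Its legs start and end in $C\times\mathbb Z$, except that the first may start at an earliest event and the last may end at a latest event.
No latest event is needed if the slack from the last stop of $A$ to $y$ is at least $3r$.

\stmt{Proof}
Regard the stops of $A$ as events.
Divide them greedily into maximal consecutive groups in which the slack from the first stop to the last is at most $r$.
Let $f_i$ be the first stop of group $i$.
Then $\slk(f_i,f_{i+1})>r$, so \eqref{e:super} gives the bound on the number of groups.

Let $f_i=(a,t)$. If $\slk(x,f_i)\ge3r$, put $x_i=(c,\lfloor t-r\rfloor)$, where $c\in C$ is within distance $r$ of $a$.
Otherwise let $x_i$ be the earliest event at $a$; this can happen only for $i\le3$.
In both cases, the time difference plus the distance between $x_i$ and $f_i$ is at most $3r$.
So replacing $f_i$ by $x_i$ changes any slack by at most $3r$, and $x\preceq x_i\preceq f_i$.
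Define $y_i$ symmetrically from the last stop of the group.

Group $i$ is now a leg from $x_i$ to $y_i$ of slack at most $7r$.
For $j\ge i+7$, the slack from the last stop of group $i$ to $f_j$ exceeds $6r$, so $y_i\preceq x_j$.
Hence each residue class of groups modulo $7$ is a chain. Take the best one. \qed

\medskip
We use two known polynomial-time algorithms for finding a leg of maximum prize between given events.
Without windows there is an $O(1)$-approximation \cite{Bansal}.
If all windows have integer endpoints and length between $1$ and $L$, there is an $O(\log(2L))$-approximation \cite{CK}.
General prizes reduce to unit prizes by rounding and duplicating jobs.
A start at time $t_x$ reduces to a start at time $0$ from a pendant point at distance $t_x$.

For a pair $\sigma=(x,y)$ with $x\preceq y$, call a job \textit{easy for $\sigma$} if $\slk(x,y)\le7$ or if its window contains $[t_x,t_y]$.

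\stmt{Lemma 3}
There are a constant $c_0\ge1$ and a polynomial-time procedure $\mathrm{Base}(\sigma,Y)$ that returns a leg for $\sigma$ contained in the job set $Y$.
Its prize is at least $w(A)/c_0$ for every leg $A\subseteq Y$ for $\sigma$ that consists of easy jobs.

\stmt{Proof}
If $\slk(x,y)>7$, the windows of easy jobs impose no constraint, and we use \cite{Bansal}.
Otherwise a job at $a$ can be served only between the earliest and the latest event at $a$, which are at most $7$ time units apart.
Delete the jobs that cannot be served.
The other windows can be shortened to length between $1$ and $11$, with integer endpoints, without changing the feasible legs. Now use \cite{CK}. \qed

\section{One-vehicle case}
\label{s:one}

Fix events $x\preceq y$ with times in $[0,O(T)]$.
We show how to approximate the best leg from $x$ to $y$ within $O(\varphi(\slk(x,y)))$.

Let $\mathcal E$ consist of the events between $x$ and $y$ that are at input points and are earliest, latest, or at an integer time.
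Put $\Lambda=16|\mathcal E|^2$ and $s=1+\lfloor\slk(x,y)\rfloor$.
Let $g$ be the least integer with $g\ge56$ and $g^{g^2}\ge8s$.
Then $g=O(\varphi(s))$. Since $|\mathcal E|\ge s-1$, we also have $g^2=O(\log\Lambda)$.

\subsection{Describing a chain by cheap cuts}

List $\mathcal E$ in a uniformly random order. The \textit{rank} of an event in a subset of $\mathcal E$ is its position within that subset.
From now on a \textit{pair} is $\sigma=(z,z')$ with $z\preceq z'$ in $\mathcal E$, and $[\sigma]$ is the set of events of $\mathcal E$ between $z$ and $z'$, inclusive.
A \textit{split} of $\sigma$ is a sequence of $k\ge1$ \textit{cuts} $z_1\preceq\dots\preceq z_k$ in $[\sigma]$.
Its children are the $k+1$ pairs $(z,z_1),\dots,(z_k,z')$, and its \textit{cost} is
\[
\prod_{i=1}^k16\cdot(\text{rank of $z_i$ in $[\sigma]$})^2.
\]
Repeated splitting gives a \textit{split tree}. The cost of a downward path is the product of the costs of its splits.
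A \textit{band} is a split tree of height at most $g$ in which every root-to-leaf path costs at most $\Lambda$.
When we divide a split tree into bands, the root of each band, other than the first, is a leaf of another band.

\stmt{Lemma 4}
There is an integer constant $c_1\ge1$ such that the following holds with $q=c_1g$.
Fix a chain from $x$ to $y$ with at most $s$ legs, endpoints in $\mathcal E$, and prize $W>0$.
With probability at least $1/3$ there is a split tree with root $(x,y)$, divided into bands, in which legs of total prize at least $W/8$ are leaves reached through at most $q$ bands.

\stmt{Proof}
Discard the legs of prize less than $W/(2s)$, which loses at most $W/2$.
Lay out the others as consecutive subintervals of $[0,1]$, with lengths proportional to their prizes.
Each has length at least $1/(2s)$.
Place the two events of each leg at the ends of its subinterval, and place $x$ at $0$ and $y$ at $1$.
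We call these events \textit{marks}. Every endpoint of a subinterval carries two marks.

For an interval $I\subseteq[0,1]$ that contains marks, let $\langle I\rangle$ be the set of events of $\mathcal E$ between its first and last mark, inclusive, and let $\vol(I)=|\langle I\rangle|$.
If $I$ has no marks, let $\vol(I)=1$. The volume is monotone under inclusion.

\textit{The tree.}
Partition $[0,1]$ into $g^j$ equal intervals of \textit{level} $j$, half-open except for the last.
Let $I_j(\xi)$ be the one containing $\xi$, and let $I_j(\xi)=[0,1]$ for $j<0$.
For $1\le j\le g^2$, choose in each level-$j$ interval a level-$(j+3)$ subinterval of largest volume, and call it a \textit{gate of order $j$}.
Retain the gates that are not contained in a gate of smaller order. The retained gates are disjoint.

If a retained gate $G$ has marks, its \textit{hub} is the event of rank $1$ in $\langle G\rangle$.
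In the sequence of all marks, keep the first and last mark of $G$, delete those between them, and insert the hub there.
Give the hub the position of the first mark.
The resulting sequence is nondecreasing for $\preceq$.
Every leg that is not contained in a gate \textit{survives}, meaning that its two marks remain and are adjacent.

Give $x$ and $y$ order $0$, and give each hub the order of its gate.
Give both marks of a surviving leg the least order of a retained gate without marks inside that leg, or order $g^2+1$ if there is none.
The nodes of depth $j$ are the pairs of consecutive entries among those of order at most $j$.
After contracting nodes with one child, this is a split tree, and all surviving legs are leaves.

\textit{Typical positions.}
Call $\xi\in[0,1]$ \textit{bad} if, for some $0\le j\le g^2$, it is within $3g^{-j-3}$ of a gate of order $j$ or of an endpoint of a level-$j$ interval.
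The bad points have measure at most $(13g^2+6)/g^3\le1/4$.
A good point lies in no gate, so its leg survives.

Fix a good $\xi$ in the interior of a leg, and fix $0\le j\le g^2$.
Let $\sigma_j$ be the node of depth $j$ above that leg.
If the marks of the leg have order at most $j$, then $\sigma_j$ is the leg itself and is not split.
Suppose they do not. Let $B$ be the set of points of $[0,1]$ within $3g^{-j}$ of $\xi$.
Since $\xi$ is good, $B\subseteq I_{j-3}(\xi)$. We claim that both ends of $\sigma_j$ have positions in $B$, and that
\begin{equation}
\label{e:contain}
[\sigma_j]\subseteq\langle I_{j-3}(\xi)\rangle.
\end{equation}
Consider the level-$j$ interval immediately to the left of $I_j(\xi)$.
Its gate lies in a retained gate $G$ of order at most $j$, at distance at most $2g^{-j}$ from $\xi$.
Since $\xi$ is good, $G$ has length less than $g^{-j}$, so $G\subseteq B$.
Either $G$ has a hub, or it lies inside an earlier leg, whose second mark then has order at most $j$.
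So the left end of $\sigma_j$ is a mark in $B$ or the hub of a gate contained in $B$.
This is also true if there is no interval to the left, because then $0\in B$.
The right end is symmetric. Both ends therefore belong to $\langle B\rangle$, which proves the claim.

\textit{The cost.}
Let $j<g^2$. Every cut of $\sigma_j$ comes from the gate $G$ of a level-$(j+1)$ interval $I'$ that meets $B$, and each such gate gives at most two cuts.
So there are at most $14g$ cuts. Note that $I'\subseteq I:=I_{j-3}(\xi)$.
The expected rank in $\langle I\rangle$ of the hub of $G$ is $(\vol(I)+1)/(\vol(G)+1)\le\vol(I)/\vol(G)$.
If $G$ has no marks, its two cuts have rank at most $\vol(I)=\vol(I)/\vol(G)$.
By \eqref{e:contain} and Jensen's inequality, $G$ contributes at most $8+4\log(\vol(I)/\vol(G))$ to the expected logarithm of the cost of the split.

Let $f_j=\int_0^1\log\vol(I_j(\xi))\,d\xi$. This sequence is nonincreasing and lies in $[0,\log|\mathcal E|]$.
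By the choice of $G$, $\log\vol(G)$ is at least the average of $\log\vol(I_{j+4}(\cdot))$ over $I'$.
Each $I'$ is charged by a set of points $\xi$ of measure at most $7g$ times its length.
Hence the expected logarithm of the cost at depth $j$, integrated over the good points, is at most
\[
7g\bigl(8+4(f_{j-3}-f_{j+4})\bigr).
\]
At depth $g^2$ the set $B$ has length less than $1/s$, so the last split has at most four cuts and costs at most $\Lambda^4$.
The sum over all depths telescopes to $O(g^3+g\log\Lambda)=O(g\log\Lambda)$.

By Markov's inequality, the good points whose paths cost $\Lambda^{O(g)}$ have expected measure at least $1/2$, for a suitable constant in the exponent.
With probability at least $1/3$ they have measure at least $1/4$.
The legs containing them then have prize at least $W/8$.

\textit{The bands.}
Replace each split of cost more than $\Lambda$ by single cuts, made from left to right.
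Ranks can only decrease, so no path becomes more expensive, and every split now costs at most $\Lambda$.
The path to a selected leg had $O(g)$ such splits, each with at most $14g$ cuts. Its length is therefore still $O(g^2)$.

Now form bands from the top, extending each one as far as its two limits allow.
On any path, each band other than the last either contains $g$ splits, or has cost more than $\Lambda$ together with the next split.
So the path to a selected leg meets $O(g)$ bands. \qed

\subsection{Searching one band}

Put $\gamma=1/(8c_0q)$ and $\theta=1-4c_0\gamma$. Then $\theta^q\ge1/2$.
Suppose we have an estimate $U(\tau)\ge0$ for every pair $\tau$.
A \textit{plan} for a pair divides it into consecutive pairs. Each of them is either \textit{deferred} or carries a leg, and the legs are disjoint.
If $A$ is the union of the legs, the \textit{$h$-score} of the plan is
\[
\sum_{\tau\text{ deferred}}U(\tau)+\Bigl(\frac14+h\gamma\Bigr)w(A).
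\]
The following is a variant of recursive greedy \cite{CP}.
The procedure $\mathrm{Search}(\sigma,Y,h,\lambda)$ returns the plan of largest $h$-score among these candidates.

1. Defer $\sigma$.

2. Use the leg $\mathrm{Base}(\sigma,Y)$.

3. If $h\ge1$, take any split of $\sigma$ of cost $c\le\lambda$.
Call Search on its children in order, with parameters $h-1$ and $\lambda/c$, removing from $Y$ the jobs served for the earlier children.
Concatenate the plans.

\stmt{Lemma 5}
$\mathrm{Search}(\sigma,Y,g,\Lambda)$ runs in polynomial time.
Take any band with root $\sigma$. For each leaf $\tau$, let $J_\tau$ be a leg for $\tau$ consisting of jobs easy for $\tau$, and suppose these legs are disjoint, with union $J$.
Then the returned plan has $g$-score at least
\[
\theta\sum_{\tau\text{ leaf}}U(\tau)+\gamma\,w(J\cap Y).
\]

\stmt{Proof}
We have $\sum_{i\ge1}1/(16i^2)\le1/8$.
So the sum over all splits of a pair of the number of children divided by the cost is at most $\sum_{k\ge1}(k+1)8^{-k}<1/2$.
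By induction, a call with budget $\lambda\ge1$ leads to at most $2\lambda$ calls in total.

We prove the score bound by induction on $h$, for all split trees of height at most $h$ whose paths cost at most $\lambda$.
For a one-node tree, the first two candidates give at least
\[
\max\Bigl\{U(\sigma),\frac{w(J\cap Y)}{4c_0}\Bigr\}\ge\theta U(\sigma)+\gamma w(J\cap Y).
\]
Otherwise consider the candidate that uses the split at the root, and let $A$ be the set of jobs it serves.
Every child is called with a job set containing $Y\setminus A$.
So the $(h-1)$-scores of the children sum to at least $\theta\sum_\tau U(\tau)+\gamma(w(J\cap Y)-w(A))$.
The $h$-score is larger than this sum by $\gamma w(A)$. \qed

\subsection{Combining the bands}

\stmt{Lemma 6}
A leg from $x$ to $y$ whose prize is within a factor $O(\varphi(\slk(x,y)))$ of the optimum can be found in time polynomial in the input size and $T$, with exponentially small failure probability.

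\stmt{Proof}
Delete the jobs that belong to no leg from $x$ to $y$, and suppose some remain.
Then the largest prize $w_{\max}$ is at most the optimum $\mathrm{OPT}$.
We return the best of three legs. The first is given by Base on $(x,y)$.
The other two come from the procedure below, with two definitions of the set $D(\sigma)$ of jobs \textit{owned} by $\sigma=(z,z')$.
In one, these are the jobs whose window ends in $[t_z,t_{z'})$. In the other, they are the jobs whose window begins in $(t_z,t_{z'}]$.
In both cases the children of a split partition the jobs of their parent.

\textit{The procedure.}
Let $\zeta=\gamma w_{\max}/(1000qN)$.
Keep estimates $U_i(\sigma)$ for $0\le i\le q$. Initially $U_i(\sigma)=w(D(\sigma))$ for $i<q$, and $U_q=0$.
A \textit{trial} calls $\mathrm{Run}((x,y),0,\emptyset)$, where $\mathrm{Run}(\sigma,i,X)$ does the following.

1. Call $\mathrm{Search}(\sigma,D(\sigma)\setminus X,g,\Lambda)$ with the estimates $U_{i+1}$. Let $S$ be the score and $A$ the set of jobs served.

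2. If $S+\gamma w(X\cap D(\sigma))\le U_i(\sigma)-\zeta$, decrease $U_i(\sigma)$ by $\zeta$, abandon the trial, and start a new one.

3. Otherwise, if $i+1<q$, call $\mathrm{Run}(\tau,i+1,X\cup A)$ for each deferred $\tau$ with $D(\tau)\ne\emptyset$. Traverse all other deferred pairs without serving jobs.

Calls with the same $i$ own disjoint sets, so a trial makes at most $qN$ calls.
Estimates start at most $Nw_{\max}$ and stay nonnegative, so there are polynomially many trials.
The last trial produces a leg in which no job is counted twice.

\textit{The last trial attains its estimate.}
We claim that if $\mathrm{Run}(\sigma,i,X)$ makes $k$ calls, itself included, it collects at least
\[
U_i(\sigma)-(q-i)\gamma\,w(X\cap D(\sigma))-k\zeta.
\]
Deferred pairs that get no call have estimate $0$. So by induction the prize collected is at least
\[
w(A)+\sum_{\tau\text{ deferred}}U_{i+1}(\tau)-(q-i-1)\gamma\bigl(w(X\cap D(\sigma))+w(A)\bigr)-(k-1)\zeta.
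\]
Since $1-q\gamma\ge1/4+g\gamma$, this is at least $S-(q-i-1)\gamma w(X\cap D(\sigma))-(k-1)\zeta$.
The condition in Step 2 was false, and the claim follows.
Thus the last trial collects at least $U_0(x,y)-\gamma\,\mathrm{OPT}/1000$.

\textit{The estimate stays large.}
Apply Lemma 2 to an optimal leg, with $r=1$ and all input points as centers, and then apply Lemma 4.
With probability at least $1/3$, we get a split tree in which jobs of prize at least $\mathrm{OPT}/56$ belong to leaves of slack at most $7$ that are reached through at most $q$ bands.

For such a job, let $\sigma_0=(x,y),\sigma_1,\dots,\sigma_k$ be the roots of the bands on its path, followed by its leaf. Here $k\le q$.
The job is easy for $\sigma_k$.
So either it is easy for $\sigma_0$, or for some $i<k$ it is easy for $\sigma_{i+1}$ but not for $\sigma_i$.
In the second case its window meets the time interval of $\sigma_i$ without containing it.
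Hence $\sigma_i$ owns the job under one of the two definitions, and we \textit{credit} it to one such $\sigma_i$.
If the jobs easy for $\sigma_0$ have prize at least $\mathrm{OPT}/168$, then Base suffices.
Otherwise, fix a definition of $D$ under which jobs of prize at least $\mathrm{OPT}/168$ are credited.

Let $W(\sigma)$ be the prize credited to the node $\sigma$ and its descendants.
We claim that, for every band root $\sigma$ with $i<q$ bands above it, we always have
\[
U_i(\sigma)\ge\gamma\theta^{q-i}W(\sigma).
\]
This holds initially. The same inequality is trivial at leaves of the tree and for $i=q$, where $W=0$.
Consider a call $\mathrm{Run}(\sigma,i,X)$, and let $J\subseteq D(\sigma)$ be the set of jobs credited to $\sigma$ itself.
The jobs of $J$ below a leaf $\tau$ of the band form a leg of easy jobs for $\tau$. By Lemma 5,
\[
S\ge\theta\sum_\tau U_{i+1}(\tau)+\gamma w(J\setminus X)\ge\gamma\theta^{q-i}W(\sigma)-\gamma w(X\cap D(\sigma)).
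\]
So Step 2 preserves the claim.

Therefore $U_0(x,y)\ge\gamma\,\mathrm{OPT}/336$, and the last trial collects $\Omega(\mathrm{OPT}/g)$.
Repeating with independent random orders makes the failure probability exponentially small. \qed

\section{General case}
\label{s:general}

We now solve the job problem with $m$ vehicles and horizon $T$.
Delete the jobs farther than $T$ from the depot. We may assume $m\le N$. The algorithm is as follows.

1. Choose a set $C$ of at most $m$ job locations by farthest-point traversal \cite{Gonzalez}, whose covering radius is at most twice the optimum.
Let $r$ be the larger of this radius and $1$.

2. Approximately solve a linear program that sends $m$ units of flow along legs of slack at most $7r$ between the centers.

3. For each center, add one unit of flow that goes there from the depot and then waits.

4. Sample $2m$ independent random walks from the resulting flow. Assign each served job to one walk that serves it, and keep the best $m$ walks.

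\subsection{Decomposing routes into legs}

Build an acyclic network. It has a source $x_0$, which stands for the event $(o,0)$.
It has a further node $(c,t)$ for each $c\in C$ and each integer $t$ with $d(o,c)\le t\le T+r+1$.
Each arc $a$ carries a set $A_a$ of jobs. For distinct nodes $x\preceq y$ with $y\ne x_0$, the arcs from $x$ to $y$ are:
\begin{itemize}
\item one arc carrying the empty set;
\item if $\slk(x,y)\le7r$, one arc for each leg from $x$ to $y$;
\item if $x=x_0$, one arc for each leg of slack at most $7r$ from an earliest event $(z,d(o,z))$ to $y$, where $z$ is a job location.
\end{itemize}
Every path from the source describes a feasible route.
Since $r=O(T)$, the number of nodes is polynomial, although the number of arcs may be exponential.
Write $\mathrm{in}(x)$ and $\mathrm{out}(x)$ for the flow entering and leaving $x$. The program is to maximize $\sum_aw(A_a)f_a$ over $f\ge0$, subject to
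\[
\mathrm{out}(x_0)\le m,\qquad \mathrm{out}(x)\le\mathrm{in}(x)\ \ (x\ne x_0),\qquad \sum_{a:\,v\in A_a}f_a\le1\ \ (\text{every job }v).
\]
Let $\mathrm{LP}$ be its value, and let $\mathrm{OPT}$ be the optimum of the job problem.

\stmt{Lemma 7}
$\mathrm{LP}\ge\mathrm{OPT}/7$.

\stmt{Proof}
Take optimal routes with disjoint job sets.
Regard each as a leg from $(o,0)$ to a very late event at the depot, and apply Lemma 2.
No latest event is needed, so each chain, completed by empty arcs, is a path from the source.
Send one unit along each path. \qed

\subsection{Solving the linear program}

\stmt{Lemma 8}
In polynomial time and with high probability, we can find a feasible $f$ with polynomial support and value $\Omega(\mathrm{LP}/\varphi(r))$.

\stmt{Proof}
We use approximate separation of the dual, as in \cite{CV}.
The dual minimizes $m\pi_{x_0}+\sum_v\beta_v$ over $\pi,\beta\ge0$, subject to
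\[
\sum_{v\in A_a}(w_v-\beta_v)\le\pi_x-\pi_y\qquad\text{for every arc $a$ from $x$ to $y$.}
\]
Check the empty arcs directly.
The other arcs are legs between polynomially many pairs of events, each of slack at most $7r$.
For each such pair, run Lemma 6 on the jobs with $w_v>\beta_v$, using the prizes $w_v-\beta_v$, and check the constraint of the returned leg.
Let $\alpha=O(\varphi(r))$ bound the ratio of these calls.
If no violation is found, then $(\alpha\pi,\beta)$ is feasible for the dual.

Run the ellipsoid method with this test and the extra constraint that the dual objective is at most $\nu$.
If $\nu<\mathrm{LP}/\alpha$, no point passes the test.
The method then produces polynomially many arcs whose constraints force the dual objective above $\nu$.
By duality, the primal restricted to these arcs has value more than $\nu$, and we can solve it exactly.
Trying powers of two for $\nu$ gives value at least $\mathrm{LP}/(2\alpha)$. \qed

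\subsection{Combining legs into routes}

\stmt{Lemma 9}
If $f$ has value $Z$, then Steps 3 and 4 produce $m$ routes of expected prize at least $Z/8$.

\stmt{Proof}
For each $c\in C$, Step 3 adds one unit along empty arcs, from the source through all nodes $(c,t)$ in order of time.
Continue to call the flow $f$. The numbers $\mu_v=\sum_{a:\,v\in A_a}f_a\le1$ do not change.
We still have $\mathrm{out}(x)\le\mathrm{in}(x)$, and now
\begin{equation}
\label{e:ballast}
\mathrm{in}(x)\ge1\qquad\text{for every }x\ne x_0.
\end{equation}
Define $\mathrm{in}(x_0)=2m$, which is at least $\mathrm{out}(x_0)$.

A walk starts at the source. At a node $x$ it takes each outgoing arc $a$ with probability $f_a/\mathrm{in}(x)$, and it stops with the remaining probability.
By induction in topological order, it reaches $x$ with probability $\mathrm{in}(x)/(2m)$ and uses $a$ with probability $f_a/(2m)$.
Suppose it has used $a$. To use a later arc $a'$, it must reach the tail of $a'$ and then choose $a'$.
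By \eqref{e:ballast}, this has conditional probability at most $f_{a'}$.

Let $X_v$ be the total number of times that the $2m$ walks use an arc containing $v$. Then $\E X_v=\mu_v$.
Different walks contribute at most $\mu_v^2$ to $\E[X_v(X_v-1)]$.
Two arcs on the same walk contribute at most
\[
2\cdot2m\sum_{a,a':\ v\in A_a\cap A_{a'}}\frac{f_a}{2m}\,f_{a'}=2\mu_v^2.
\]
So for $\mu_v>0$ the Cauchy--Schwarz inequality gives
\[
\Pr[X_v>0]\ge\frac{(\E X_v)^2}{\E X_v^2}\ge\frac{\mu_v^2}{\mu_v+3\mu_v^2}\ge\frac{\mu_v}4.
\]
The distinct jobs served have expected prize at least $Z/4$. The best $m$ walks keep at least half of it. \qed

\subsection{Analysis}

By Lemmas 7--9, the expected prize is $\Omega(\mathrm{OPT}/\varphi(r))$.
The prize never exceeds $\mathrm{OPT}$, so polynomially many repetitions attain half of this bound with high probability.
For the job instance of Lemma 1 we have $r=O(1+r_m)$.

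In the plane, the relevant sites lie in a square of side $2T$.
Dividing it into $\lfloor\sqrt m\rfloor^2$ equal cells shows that $r=O(1+\Delta)$.
A route makes its last stop by time $T$, so its length is at most $2T$.
Hence the profit of any solution is at least its reward minus $2mT$. Since $P^*\le R^*$, we obtain the following.

\stmt{Theorem 10}
There are a constant $K$ and a randomized algorithm for MPRP-VS, running in time polynomial in the input size and $T$, with the following guarantees, which hold with high probability.
\begin{itemize}
\item[(a)] In any symmetric metric, the reward is at least $R^*/(K\varphi(r_m))$.
\item[(b)] In the plane, the reward is at least $R^*/(K\varphi(\Delta))$, where $\Delta=T/\sqrt m$.
\item[(c)] In the plane, if $P^*\ge4K\varphi(\Delta)mT$, the profit is at least $P^*/(2K\varphi(\Delta))$.
\end{itemize}

With fixed supplies, each site of supply at most $Q$ is already a job, and only the last step of Lemma 1 is needed.
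The grid argument also works in any fixed dimension.

\stmt{Corollary 11}
Theorem 10 also holds for fixed supplies, with or without capacities, if the windows have integer endpoints and positive length.
If the sites lie in a region of diameter $S$ in $\mathbb R^k$, for fixed $k$, the ratio for the reward is $O(\varphi(\min\{S,T\}/m^{1/k}))$.

\section{Lower bound}
\label{s:lower}

We build a hard one-vehicle instance on the integer grid and then give every vehicle its own copy.
The plan follows the ultrametric construction of \cite{ZX}.
The branching process in the analysis goes back to work on Group Steiner Tree \cite{HK}.

\subsection{A coloring gadget}

There is a constant $\gamma_0\in(0,1)$ for which it is NP-hard to distinguish 3-colorable graphs (\textit{yes-graphs}) from graphs in which every 3-coloring leaves at least a $\gamma_0$ fraction of the edges monochromatic (\textit{no-graphs}) \cite{Petrank}.
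Take such a graph with a sufficiently large edge set $E$.
Choose a prime $p$ with $2|E|\le p\le4|E|$ and identify $E$ with a subset of $\F_p$.

The elements of $\F_p\times\{1,2,3\}$ are \textit{tokens}. We partition them into \textit{groups}.
For an edge $u$, the tokens $(u,1)$ and $(u,2)$ go to the groups of its two end vertices.
Every other token is a group by itself. Each group has at most $p$ tokens.
If $u\in E$, the token $(u,i)$ \textit{allows} all three colors. Otherwise it allows only color $i$.
A \textit{legal coloring} $\chi$ gives every token an allowed color and is constant on groups.
Its \textit{load} $\ell_\chi(c,u)$ is the number of $i$ with $\chi(u,i)=c$. The average load is $1$.

A yes-graph has a legal coloring with all loads equal to $1$: color the vertices properly and give $(u,3)$ the color missing from the edge $u$.
For a no-graph, every legal coloring satisfies
\begin{equation}
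\label{e:var}
\E_c\operatorname{Var}_u\ell_\chi(c,u)\ge\eta:=\gamma_0/24.
\end{equation}
Indeed, for each $c$ the variance is at least $\Pr_u[\ell_\chi=0]\cdot\Pr_u[\ell_\chi=1]$.
The second factor is at least $1/2$, because of the elements outside $E$.
Each monochromatic edge misses a color, so the first factors sum over $c$ to at least $\gamma_0/4$.

\subsection{A one-vehicle instance}

In this section, $g$ is any integer with $1\le g\le p^{1/4}$.
Put $H=g^2$, $b=3p^{10}$, $L_j=p^{12}b^{H-j}$ and $L=L_0$.

\textit{Blocks.}
The time interval $[0,L]$ is the block of level $0$.
For $j<H$, each level-$j$ block is divided into $b$ closed blocks of length $L_{j+1}$.
They are labelled $(k,h,v,u,i)$, where $1\le k\le p^7$, $h,v\in\F_p$, and $(u,i)$ is a token.
Order them in time first by the group of the token, then by $k$, and then arbitrarily.
The children with the same group form a \textit{run}, which lasts at least $p^9L_{j+1}$.
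Those with the same group and the same $k$ form a \textit{round}, which lasts at most $p^3L_{j+1}$.
Since $b\le p^{11}$, we can give the blocks $t$ of each level distinct polynomials $P_t$ over $\F_p$ of degree less than $11H$.

\textit{Boxes.}
A box of level $j$ is a half-open square of side $L_j/p^6$ with integer corners. There is one box of level $0$.
For $j<H$, a level-$j$ box has side $3p^4L_{j+1}$ and contains three \textit{panels}, placed along its bottom side at offsets $0$, $p^4L_{j+1}$ and $2p^4L_{j+1}$.
Each panel is a $p^5\times p^5$ array of level-$(j+1)$ boxes, so it has side $L_{j+1}/p$.
Different panels are more than $p^3L_{j+1}$ apart.
The boxes of panel $c$ are labelled $(c,k,h,v,u')$, where $1\le k\le p^7$ and $h,v,u'\in\F_p$.
By a \textit{point} we mean an integer point in a level-$H$ box. A level-$j$ box contains $L_j$ points.

\textit{Sites.}
The level-$0$ block and box are \textit{compatible}.
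If $t$ and $x$ are compatible, the child $(k,h,v,u,i)$ of $t$ is compatible with the children
\begin{equation}
\label{e:child}
(c,\ k,\ h,\ v,\ u+vP_t(h))
\end{equation}
of $x$, where $c$ ranges over the colors allowed by $(u,i)$. No other pairs are compatible.
For each $j\in\{0,g,2g,\dots,H\}$, each level-$j$ block $t$, and each point $z$ in a box compatible with $t$, create a site $(z,t)$.
It is located at $z$, has window $t$, and has rate $b^j$.
Its supply at the end of its window is $L$. The number of sites is polynomial in $L$.
For now the vehicle may start anywhere and has unlimited capacity.

\stmt{Lemma 12}
For a yes-graph, some route has reward between $gL^2/24$ and $(g+1)L^2$.

\stmt{Proof}
Take a legal coloring with all loads $1$, and always use $c=\chi(u,i)$ in \eqref{e:child}.
This maps the blocks of each level bijectively to the boxes of that level.
During each level-$H$ block, schedule the $p^{12}$ points of its box along a grid path, one at each integer time from the start of the block.
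This gives $L$ stops at distinct points.
Cancel the stops in the first $2/p$ fraction of every run and of every block of positive level.
At most $4HL/p\le L/2$ stops are cancelled.

The remaining schedule is feasible. This is clear inside a level-$H$ block.
Consider consecutive stops in different children of a level-$j$ block.
If they are in the same run, they are in the same panel, so their distance is at most $2L_{j+1}/p$.
The cancelled start of the later child gives this much time.
Otherwise their distance is at most $6p^4L_{j+1}$, and the cancelled start of the later run lasts at least $2p^8L_{j+1}$.

Each stop serves one site on each of the $g+1$ levels.
For a fixed level, at most $L/3$ stops fall in the first quarter of their block.
So at least $L/6$ stops load at least $L/4$ each on that level. The upper bound is immediate. \qed

\stmt{Lemma 13}
For a no-graph, every route has reward at most $c_2L^2$, where $c_2$ is a constant.

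\stmt{Proof}
Say that a block $t$ \textit{uses} a box $x$ if they are compatible and the route stops in $x$ during $t$.
In that case the parent of $t$ uses the parent of $x$.
A round is too short for travel between two panels.
By induction on the level, each block therefore uses at most one box, and the blocks of one round use at most one panel.
Hence we can choose a legal coloring $\chi_{t,k}$ for every block $t$ of level less than $H$ and every $k$, with the following property.
Define a map $X$ from blocks to boxes by using $c=\chi_{t,k}(u,i)$ in \eqref{e:child}. Then $t$ uses no box other than $X(t)$.

\textit{Blocks collide.}
Take $\lambda$ distinct blocks of one level $j<H$, all mapped to the same box $x$.
The number of their children mapped to a uniformly random child $(c,k,h,v,u')$ of $x$ is
\[
\lambda'=\sum_t\ell_{\chi_{t,k}}\bigl(c,\,u'-vP_t(h)\bigr).
\]
We have $\E\lambda'=\lambda$ and $0\le\lambda'\le3\lambda$.
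Condition on $c,k,h$. Each argument $u'-vP_t(h)$ is uniform, and the arguments for $t$ and $t'$ are independent unless $P_t(h)=P_{t'}(h)$.
That happens for at most an $11H/p$ fraction of the values of $h$, and the covariance is then at least $-9/4$.
By \eqref{e:var}, for $\lambda\le g+1$ and large $p$,
\begin{equation}
\label{e:spread}
\E(\lambda'-\lambda)^2\ge\eta\lambda-25\lambda^2H/p\ge\eta\lambda/2.
\end{equation}

Let $\epsilon=\eta/14$ and $a_s=1+\epsilon s$.
We claim that, for $s\le\min\{g,H-j\}$, the descendants of our $\lambda$ blocks are mapped onto at most a $2\lambda/(\lambda+a_s)$ fraction of the level-$(j+s)$ boxes in $x$.
This is trivial if $\lambda=0$ or $\lambda\ge a_s$, which covers $s=0$.
Otherwise put $a=a_{s-1}$. Then $\lambda\le g+1$ and $\lambda'+a\le7a$. We have the identity
\[
\frac{\lambda'}{\lambda'+a}=\frac{\lambda}{\lambda+a}+\frac{a(\lambda'-\lambda)}{(\lambda+a)^2}-\frac{a(\lambda'-\lambda)^2}{(\lambda+a)^2(\lambda'+a)}.
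\]
Taking expectations and using \eqref{e:spread} gives
\[
\E\frac{\lambda'}{\lambda'+a}\le\frac{\lambda}{\lambda+a}-\frac{\epsilon\lambda}{(\lambda+a)^2}\le\frac{\lambda}{\lambda+a+\epsilon}.
\]
The claim follows by induction on $s$.

\textit{Counting sites.}
Call a site $(z,t)$ of level $j<H$ \textit{special} if $z\in X(t')$ for some level-$(j+g)$ descendant $t'$ of $t$.
By the claim with $\lambda=1$, each block $t$ has at most $2L_j/(\epsilon g)$ special sites.
So there are at most $2L/\epsilon$ special sites in total.

Assign each served site $(z,t)$ to a pair $(z,t^*)$, where $t^*\subseteq t$ is a level-$H$ block containing the time of service.
Distinct points are at least $1$ apart, so each $t^*$ occurs with at most $p^{12}+1$ points. This gives at most $2L$ pairs.
The sites assigned to one pair have different levels.
If two of them have levels $j<j'$, then the level-$(j+g)$ ancestor of $t^*$ uses the box of that level containing $z$.
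So the site of level $j$ is special.
Thus each pair receives at most one site that is not special.
The route serves at most $(2+2/\epsilon)L$ sites, each of which gives at most $L$. \qed

\subsection{Many vehicles}

\stmt{Theorem 14}
Assume that, for some $\delta>0$, 3SAT on formulas of length $M$ has no randomized $2^{O(M^\delta)}$-time algorithm.
Fix $a\ge1$ and a polynomial-time computable integer function $k$ with $1\le k(x)\le2^{(\log x)^a}$.
Consider planar instances of MPRP-VS in which $\Delta$ is a sufficiently large integer and $m=k(\Delta)^2$.
There is a constant $c>0$ such that no randomized algorithm running in time polynomial in the input size and $T$ can do any of the following:
\begin{itemize}
\item[(a)] approximate the reward within $c\varphi(\Delta)$;
\item[(b)] approximate the profit within $c\varphi(\Delta)$ whenever $P^*\ge4K\varphi(\Delta)mT$;
\item[(c)] find a solution of positive profit whenever $P^*\ge c\varphi(\Delta)mT$.
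\end{itemize}
This holds even if all coordinates are integers and all sites have the same final supply $q_i(l_i)$.

\stmt{Proof}
Put $\Delta=4L^3$, $k=k(\Delta)$, $m=k^2$ and $T=k\Delta$.
Place the depot at the origin.
Place copies of the one-vehicle instance with lower left corners $(T/4+3Li,\,3Lj)$, for $0\le i,j<k$, and delay all windows by $T-L$.
Every site is at distance between $T/4$ and $T-L$ from the depot.
Different copies are more than $L$ apart, so a route serves only one copy.
Multiply all rates by $\kappa=\lfloor T/(2c_2L^2)\rfloor$ and set $Q=(g+1)\kappa L^2$.

For a no-graph, Lemma 13 shows that every route has reward at most $T/2$.
Every route that serves a site has length at least $T/2$. So $R^*\le mT/2$ and $P^*=0$.
For a yes-graph, send one vehicle to each copy. Lemma 12 gives
\[
R^*\ge\frac{g}{96c_2}\,mT,\qquad P^*\ge\Bigl(\frac{g}{96c_2}-2\Bigr)mT.
\]

Start from a 3SAT formula of length $M$, so that $p\le M^{O(1)}$, and take $g=\lfloor p^{\delta'}\rfloor$ for a small constant $\delta'\in(0,1/4]$.
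Then $\log\Delta=\Theta(g^2\log p)$, so $\varphi(\Delta)=O(g/\sqrt{\delta'})$.
The input size and $T$ are at most $2^{O((\log\Delta)^a)}$, which is $2^{O(M^\delta)}$ if $\delta'$ is small enough.
For small $c$, an algorithm as in (a) or (c) would thus decide 3SAT in randomized time $2^{O(M^\delta)}$.

For (b), multiply the rates and $Q$ by a further factor $T$.
Yes-graphs then give $P^*=\Omega(gmT^2)$, which satisfies the condition in (b), and no-graphs give $P^*\le mT^2/2$. \qed

\medskip
For example, fix $\varepsilon\in(0,1]$ and consider the instances with $\log(T/\sqrt m)=\Theta((\log T)^\varepsilon)$.
Under the assumption of Theorem 14, the best ratio for the reward on these instances is $\Theta((\log T)^{\varepsilon/2}/\sqrt{\log\log T})$.

With $m=1$ and a large constant $g$, the reduction runs in polynomial time and shows that deciding whether $P^*>0$ is NP-hard.
So once $T$ is part of the input, a profit guarantee for all instances, of the form stated in \cite{Armaselu}, is impossible unless $\mathrm P=\mathrm{NP}$.

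\section{Conclusions and Future Work}
\label{s:conclusion}

We gave an $O(\varphi(T/\sqrt m))$-approximation for the reward in planar MPRP-VS, and for the profit when the optimum exceeds a threshold of order $\varphi(T/\sqrt m)\,mT$.
Under the assumption of Theorem 14, and for the fleet sizes it covers, neither the ratio nor the threshold can be improved by more than a constant factor.

Three questions remain.
Our running time is polynomial in $T$, and we do not know whether it can be made polynomial in $\log T$.
Our lower bound does not cover the range where $T/\sqrt m$ is unbounded but only $2^{(\log T)^{o(1)}}$, and the ratio may be smaller there.
Finally, for $m\gg T^2$ it would be interesting to find the best constant, and in particular to decide whether an approximation scheme exists.

\end{document}
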